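# A short proof of the consistency theorem for the double Dirichlet model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Cells sampled under two biological conditions may differ in their subtype frequencies even though certain groups of subtypes keep the same total frequency. To learn such groups from single-cell data, Ma, Korthauer, Kendziorski and Newton [1, 2] introduced the double Dirichlet prior, a mixture indexed by partitions of the subtypes. Their main asymptotic result (Theorem 4 of [1]) concerns this prior with uniform Dirichlet marginals. It says that, outside an exceptional set $Q$ of parameters, the posterior almost surely identifies the partitions whose group totals agree.

The proof in [1] starts from a gamma-function formula for the posterior. It applies Stirling's approximation, solves a constrained maximization for the exponential rate, and then returns to Stirling's bounds and a Taylor expansion to separate partitions with the same rate. A linear-algebra lemma handles overlaps between constraints. The remainders are controlled in probability, so almost sure convergence needs a further argument. The usual general route to such results is a Laplace approximation of each marginal likelihood; see [3] for a review.

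We give a proof that needs none of these calculations. A false partition is eliminated by a binomial tail bound. A true partition that is too coarse is eliminated by splitting one of its blocks in two, which changes the marginal likelihood by a ratio of one-dimensional integrals. Crude one-sided bounds show that this ratio diverges.

The proof gives almost sure convergence with no restriction on $n_1/n_2$, the ratio of the sample sizes. It applies to every parameter outside $Q$ for which at most one subtype is absent from both conditions. At all other parameters we show that the conclusion is false.

The ingredients have precedents. Holmes et al. [4] factor a two-sample Pólya tree Bayes factor into beta-binomial terms, one per split. They prove consistency for a fixed truncated tree and comparable sample sizes. Property 3 below is the same kind of factorization. Comparing models through single moves is familiar from Chickering [5], and Lemma 1 is an instance of Schwartz's testing argument [6]. The law of the iterated logarithm was used for strong consistency of model selection in [7], and for Bayesian scores in [8]. Our contribution is to reduce the theorem of [1] to two elementary estimates and to find its exact range. References to statements of [1] are to that technical report; we have not compared them with the supplement to the journal version [2].

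## 2. Modeling

**2.1. Data and parameters.** Fix the number $K\ge2$ of subtypes. Let $\Omega$ be the set of all pairs $(\phi,\psi)$ of probability vectors on $\{1,\dots,K\}$, zero entries allowed, and let $(\phi^\circ,\psi^\circ)\in\Omega$ be the true pair. The two conditions supply independent i.i.d. sequences of subtype labels, with laws $\phi^\circ$ and $\psi^\circ$. The vector $t^j$ holds the subtype counts among the first $n_j$ cells of condition $j$. All limits are taken as $n=\min(n_1,n_2)\to\infty$.

For a set $b$ of subtypes, write
$$\Phi_b=\sum_{k\in b}\phi_k,\qquad \Psi_b=\sum_{k\in b}\psi_k,\qquad t^j_b=\sum_{k\in b}t^j_k .$$
For a partition $\pi$ of the subtypes into $N(\pi)$ blocks, let
$$A_\pi=\{(\phi,\psi)\in\Omega:\ \Phi_b=\Psi_b\text{ for all }b\in\pi\}.$$
Call $\pi$ *balanced* if $(\phi^\circ,\psi^\circ)\in A_\pi$. The one-block partition $\pi_1$ is always balanced. Call subtype $k$ *absent* if $\phi^\circ_k=\psi^\circ_k=0$. A partition counts as a refinement of itself.

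**2.2. Double Dirichlet model.** The prior is $\sum_\pi\omega_\pi p_\pi$, with all $\omega_\pi>0$. We use the hyperparameters of the consistency theorem in [1], namely $\alpha_k=1$ and $\beta_b=|b|$. Thus, under $p_\pi$,

- the common block totals $(\Phi_b)_{b\in\pi}=(\Psi_b)_{b\in\pi}$ are Dirichlet with parameters $(|b|)_{b\in\pi}$;
- the within-block proportions $\tilde\phi_b=(\phi_k/\Phi_b)_{k\in b}$ and $\tilde\psi_b=(\psi_k/\Psi_b)_{k\in b}$ are uniform on their simplexes;
- all these vectors are independent.

The marginal likelihood of $\pi$ is $m_\pi=\int p(t^1|\phi)\,p(t^2|\psi)\,dp_\pi$, where the two factors are multinomial probabilities.

We use the standard aggregation rule for Dirichlet vectors. If the coordinates are sorted into groups, then the vector of group totals and the renormalized groups are independent Dirichlet vectors. The totals have the summed parameters, and each group keeps its own.

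**Property 1.** *Under every $p_\pi$, each of $\phi$ and $\psi$ is uniform on the simplex. Under $p_{\pi_1}$ they are independent.*

This is the aggregation rule applied to $\mathrm{Dirichlet}(1,\dots,1)$, together with the definition of $p_{\pi_1}$.

**Property 2.** *$p_\sigma(A_\pi)$ equals $1$ if $\sigma$ refines $\pi$, and $0$ otherwise. Hence*
$$P(A_\pi|t^1,t^2)=\frac{\sum_{\sigma\text{ refines }\pi}\omega_\sigma m_\sigma}{\sum_\sigma\omega_\sigma m_\sigma}.\tag{1}$$

If $\sigma$ refines $\pi$, then $A_\sigma\subset A_\pi$. Otherwise some $d\in\pi$ contains a nonempty proper part of some $b\in\sigma$. Condition on all the independent vectors defining $p_\sigma$ except $\tilde\phi_b$. Then $\Psi_d$ is fixed, while $\Phi_d$ is a constant plus $\Phi_b>0$ times a Beta variable. So $\Phi_d=\Psi_d$ has probability zero.

**Property 3.** *Let $\pi'$ come from $\pi$ by splitting a block $b$ into nonempty parts $a$ and $a'$. Put $\mu=\mathrm{Beta}(|a|,|a'|)$ and $L_j(u)=u^{t^j_a}(1-u)^{t^j_{a'}}$. Then*
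$$\frac{m_{\pi'}}{m_\pi}=\frac{\int L_1L_2\,d\mu}{\int L_1\,d\mu\,\int L_2\,d\mu}.\tag{2}$$

Let $u=\Phi_a/\Phi_b$ and $v=\Psi_a/\Psi_b$. The remaining coordinates are the totals over blocks of $\pi$ and the proportions within blocks of $\pi'$. By aggregation, these have the same law under $p_\pi$ and $p_{\pi'}$, and under both they are independent of $(u,v)$. Under $p_\pi$, the variables $u$ and $v$ are independent draws from $\mu$. Under $p_{\pi'}$, they are one common draw from $\mu$. The likelihood is $L_1(u)L_2(v)$ times a function of the remaining coordinates, and the integral of that function cancels in the ratio.

## 3. Theoretical issues

**3.1. Posterior consistency.** As in [1], let $A^*_\pi$ be $A_\pi$ with all the sets $A_\sigma$ removed for which $\pi$ does not refine $\sigma$. Let $Q=\Omega\setminus\bigcup_\pi A^*_\pi$. In words, the true pair lies outside $Q$ exactly when some balanced partition $\pi^\circ$ refines every balanced partition.

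**Theorem 1.** *In the model of Section 2, suppose that $(\phi^\circ,\psi^\circ)\in\Omega\setminus Q$ and that at most one subtype is absent. Then, almost surely, for every partition $\pi$,*
$$P(A_\pi|t^1,t^2)\longrightarrow\begin{cases}1&\text{if }(\phi^\circ,\psi^\circ)\in A_\pi,\\0&\text{otherwise,}\end{cases}\qquad\text{as }\min(n_1,n_2)\to\infty .$$

The proof is in Appendix A. Since the positive weights $\omega_\pi$ are arbitrary, the theorem covers both displays (10) and (11) of [1], which differ by a factor $\prod_{b\in\pi}\Gamma(|b|)$ in the weights.

The report [1] requires strictly positive entries in its appendix, where the proof is given, but allows zeros in its Section 4.1. Theorem 1 contains the whole of the first version. It also contains all that is true of the second, as the next statement shows.

**Proposition 1.** *If two or more subtypes are absent, there is a balanced $\tau$ for which $P(A_\tau|t^1,t^2)$ stays bounded away from $1$.*

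Such points occur outside $Q$; an example is $\phi^\circ=\psi^\circ=(1,0,0)$.

**3.2. The exceptional set.** Let $S^*$ be the set of balanced partitions with the largest number of blocks, and let $J_\pi=\omega_\pi m_\pi/\sum_\sigma\omega_\sigma m_\sigma$. Theorem 5 of [1] asserts that, on $Q$, the weight $J_\pi$ tends to zero off $S^*$ and to a positive limit on $S^*$. The first assertion needs only one further bound.

**Theorem 2.** *In the model of Section 2, let $(\phi^\circ,\psi^\circ)\in\Omega$ have at most one absent subtype. Then $\sum_{\pi\in S^*}J_\pi\to1$ almost surely.*

The second assertion follows when $S^*$ has a single member, but it fails in general.

**Proposition 2.** *Let $\phi^\circ=(3,1,1,3)/8$, $\psi^\circ=(1,3,3,1)/8$ and $n_1=n_2$. Then $S^*$ has two members, and their weights $J_\pi$ do not both converge to positive constants, even in probability.*

Propositions 1 and 2 and Theorem 2 are proved in Appendix B. The proof of Theorem 1 does not use them.

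## 4. Discussion

The proof shows why the prior prefers finer true partitions. Without a split, the model must guess how the cells of one condition divide between $a$ and $a'$. The chance of guessing the proportion to the necessary accuracy is $O(n^{-1/2})$. With the split, the model reads that proportion from the other condition and loses at most a power of $\log n$. The one true split that gains nothing is the split of a block containing no cells, which explains the condition on absent subtypes.

As in the consistency theorem of [1], $K$ is fixed and the subtype labels are treated as observed. Clustering error is not addressed.

## Appendix A. Proof of Theorem 1

The law of the iterated logarithm [9, Section VIII.5] implies that the success frequency in the first $r$ of a sequence of Bernoulli trials is almost surely within $O(\sqrt{\log\log r/r})$ of the success probability. This rate is eventually decreasing in $r$. So, almost surely, for every set $b$ of subtypes,
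$$\frac{t^1_b}{n_1}=\Phi^\circ_b+O(\varepsilon),\qquad\frac{t^2_b}{n_2}=\Psi^\circ_b+O(\varepsilon),\qquad\text{where }\varepsilon=\sqrt{\frac{\log\log n}{n}} .\tag{3}$$
Fix an outcome on which (3) holds and no label of probability zero occurs. Take $n$ large. The positive constants $c,C$ may change from line to line, but do not depend on $n_1,n_2$.

For $x$ successes in $r\ge1$ trials, put $\hat p=x/r$. Let $\ell(u)$ be $u^x(1-u)^{r-x}$ divided by its value at $\hat p$. The familiar Pinsker and chi-square bounds read
$$\exp\Big\{-\frac{r(u-\hat p)^2}{u(1-u)}\Big\}\ \le\ \ell(u)\ \le\ \exp\{-2r(u-\hat p)^2\},\qquad 0<u<1.\tag{4}$$
For the left side, apply $\log z\le z-1$ to both terms of $-\frac1r\log\ell(u)=\hat p\log\frac{\hat p}{u}+(1-\hat p)\log\frac{1-\hat p}{1-u}$. For the right side, write the same quantity as $\int_{\hat p}^u\frac{v-\hat p}{v(1-v)}\,dv$ and use $v(1-v)\le\frac14$. The binomial probability $\binom rx u^x(1-u)^{r-x}$ is $\ell(u)$ times a probability, so it also obeys the upper bound in (4).

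**Lemma 1.** *If $\pi$ is not balanced, then $m_\pi/m_{\pi_1}\to0$.*

*Proof.* Under a uniform prior, all count vectors for $n_j$ cells have the same probability $q_j$. There are at most $(n_j+1)^K$ of them, so $q_j\ge(n_j+1)^{-K}$. By Property 1, $m_{\pi_1}=q_1q_2$.

Choose $b\in\pi$ and $\delta>0$ with $|\Phi^\circ_b-\Psi^\circ_b|>2\delta$. By (3), also $|t^1_b/n_1-t^2_b/n_2|>2\delta$. At any point of $A_\pi$, the common value $\Phi_b=\Psi_b$ is therefore at least $\delta$ from one of these two frequencies. A count vector is no more probable than its total over $b$, which is binomial. So (4) gives, on $A_\pi$,
$$p(t^1|\phi)\,p(t^2|\psi)\le e^{-2n_1\delta^2}p(t^2|\psi)+e^{-2n_2\delta^2}p(t^1|\phi).$$
Integrate against $p_\pi$, using Property 1, and divide by $q_1q_2$:
$$\frac{m_\pi}{m_{\pi_1}}\le\sum_{j=1}^2(n_j+1)^Ke^{-2n_j\delta^2}\longrightarrow0.\qquad\square$$

**Lemma 2.** *Let a balanced partition $\pi'$ come from $\pi$ by splitting a block $b$ with $\Phi^\circ_b>0$. Then $m_{\pi'}/m_\pi\ge c\sqrt n/(\log n)^C$, which tends to infinity.*

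*Proof.* Use the notation of Property 3. The two conditions play symmetric roles, so for each pair $(n_1,n_2)$ we may assume $n=n_1$. Put
$$r_j=t^j_b,\qquad \hat p_j=t^j_a/r_j,\qquad p=\Phi^\circ_a/\Phi^\circ_b=\Psi^\circ_a/\Psi^\circ_b .$$
By (3), $r_j\ge cn$ and $\hat p_j=p+O(\varepsilon)$. Also $r_1\le n$. Let $\ell_j=L_j/L_j(\hat p_j)$. Then (2) becomes
$$\frac{m_{\pi'}}{m_\pi}=\frac{\int\ell_1\,d\nu}{\int\ell_1\,d\mu},\qquad\nu=\mathrm{Beta}(|a|+t^2_a,\ |a'|+t^2_{a'}).\tag{5}$$
Since $\mu$ has a bounded density, (4) gives
$$\int\ell_1\,d\mu\le C\int_{-\infty}^\infty e^{-2r_1(u-\hat p_1)^2}du\le\frac C{\sqrt n}.$$

It remains to show that $\int\ell_1\,d\nu\ge c(\log n)^{-C}$. The mean of $\nu$ is within $K/r_2$ of $\hat p_2$, and its variance is at most $1/r_2$.

*Case 1: $0<p<1$.* By Chebyshev's inequality, $\nu$ gives mass at least $\frac12$ to an interval $|u-p|\le C\varepsilon$. On this interval $|u-\hat p_1|\le C\varepsilon$ and $u(1-u)\ge c$. So (4) gives $\ell_1(u)\ge e^{-Cn\varepsilon^2}=(\log n)^{-C}$ there.

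*Case 2: $p=0$ or $p=1$.* Exchanging $a$ and $a'$ if necessary, take $p=0$. Then $t^1_a=t^2_a=0$, so $\ell_1(u)=(1-u)^{r_1}$ and $\nu$ has mean at most $C/n$. Jensen's inequality gives $\int\ell_1\,d\nu\ge(1-C/n)^n\ge c$. $\square$

*Proof of Theorem 1.* Let $\pi^\circ$ be the balanced partition that refines all the others. A balanced $\pi\ne\pi^\circ$ can be turned into $\pi^\circ$ by splitting off one block of $\pi^\circ$ at a time. Every partition along the way is balanced, because its blocks are unions of blocks of $\pi^\circ$. Every block $b$ that is split contains at least two subtypes, which are not both absent, so $\Phi^\circ_b=\Psi^\circ_b>0$. Lemma 2 then gives $m_\pi/m_{\pi^\circ}\to0$.

In particular $m_{\pi_1}/m_{\pi^\circ}$ is bounded, so Lemma 1 gives $m_\pi/m_{\pi^\circ}\to0$ for unbalanced $\pi$ as well. By (1), $P(A_\pi|t^1,t^2)$ tends to $1$ if $\pi^\circ$ refines $\pi$, and to $0$ otherwise. Finally, $\pi^\circ$ refines $\pi$ exactly when $\pi$ is balanced. $\square$

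## Appendix B. Proofs of the complementary results

*Proof of Proposition 1.* Let $k$ and $l$ be absent, so that $K\ge3$. The partition $\tau$ with blocks $\{k\}$, $\{l\}$ and the rest is balanced. In any refinement $\sigma$ of $\tau$, merge $\{k\}$ and $\{l\}$. The resulting partition $\bar\sigma$ does not refine $\tau$, and the map $\sigma\mapsto\bar\sigma$ is injective. Almost surely no cell has subtype $k$ or $l$, so $L_1=L_2=1$ in (2) and $m_{\bar\sigma}=m_\sigma$. Hence (1) gives, for all sample sizes,
$$P(A_\tau|t^1,t^2)\le\Big(1+\frac{\min_\pi\omega_\pi}{\max_\pi\omega_\pi}\Big)^{-1}<1.\qquad\square$$

*Proof of Theorem 2.* Consider Case 1 of Lemma 2. On the interval $|u-\hat p_1|\le n^{-1/2}$, both $\ell_1$ and the density of $\mu$ are bounded below. So $\int\ell_1\,d\mu\ge c/\sqrt n$. Since $\ell_1\le1$, the ratio (5) is at most $C\sqrt n$. With Lemma 2, each such split multiplies the marginal likelihood by $n^{1/2+o(1)}$.

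If no subtype is absent, a balanced $\pi$ is reached from $\pi_1$ by $N(\pi)-1$ such splits. Thus
$$m_\pi/m_{\pi_1}=n^{(N(\pi)-1)/2+o(1)}.$$
The exponent is largest exactly on $S^*$, and Lemma 1 disposes of the unbalanced partitions.

Suppose instead that $k$ is the only absent subtype. If $\{k\}$ is not a block of a balanced $\pi$, splitting it off gives another balanced partition. Then $\pi\notin S^*$, and $J_\pi\to0$ by Lemma 2. Every other balanced $\pi$ is reached from the partition $\{\{k\},\text{rest}\}$ by $N(\pi)-2$ splits of the Case 1 kind, and the same comparison applies. $\square$

*Proof of Proposition 2.* The balanced partitions are $\pi_1$, $\sigma=\{\{1,2\},\{3,4\}\}$ and $\tau=\{\{1,3\},\{2,4\}\}$, so $S^*=\{\sigma,\tau\}$. Each $\pi\in S^*$ is a single split of $\pi_1$, with $r_1=r_2=n$ and $p=\frac12$. For that split, put $Z_\pi=\sqrt n(\hat p_1-\hat p_2)$.

With probability tending to one, all the $\hat p_j$ lie in $[\frac14,\frac34]$. On this event the following bounds hold with nonrandom constants. As above, $c/\sqrt n\le\int\ell_j\,d\mu\le C/\sqrt n$. With $\bar p=(\hat p_1+\hat p_2)/2$, (4) gives
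$$\ell_1(u)\ell_2(u)\le e^{-4n(u-\bar p)^2-Z_\pi^2}\quad\text{for all }u,$$
$$\ell_1(u)\ell_2(u)\ge c\,e^{-CZ_\pi^2}\quad\text{for }|u-\hat p_1|\le n^{-1/2}.$$
Substitution in (2) yields
$$c\sqrt n\,e^{-CZ_\pi^2}\le\frac{m_\pi}{m_{\pi_1}}\le C\sqrt n\,e^{-Z_\pi^2},\qquad\text{so}\qquad\frac{J_\sigma}{J_\tau}\le C\,e^{CZ_\tau^2-Z_\sigma^2}.$$

The indicators of $\{1,2\}$ and $\{1,3\}$ have covariance $\frac18$ under $\phi^\circ$ and $-\frac18$ under $\psi^\circ$. By the central limit theorem, $(Z_\sigma,Z_\tau)$ therefore converges in law to a pair of independent centered normal variables of variance $\frac12$. It follows that $\liminf_nP(J_\sigma/J_\tau<\eta)>0$ for every $\eta>0$. This rules out convergence of $J_\sigma/J_\tau$ in probability to a positive constant. $\square$
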